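# A Short Convergence Proof for Stratified SGD on Non-Singular Linear Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Splash simulation platform interpolates massive time series with cubic splines, and stratified stochastic gradient descent (SSGD) has been proposed for solving the linear system that determines the spline. The supporting theorem asserts convergence with probability 1 when the matrix is non-singular, the step sizes decay regularly, and the strata follow a balanced regenerative schedule that satisfies a moment condition. The original argument combines the ODE method, regenerative averaging, and a Liapunov recurrence theorem. We prove the full theorem in about a page, using one elementary inequality and the strong law of large numbers. The inequality is applied twice, first at the solution and then at a limit point of the iterates. Probability is needed only to count how often each equation is used.

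## 1. INTRODUCTION

Simulation models that exchange data often disagree about the spacing of time points, so that the output of one model must be interpolated before another can read it. Cubic-spline interpolation requires the solution of a tridiagonal system $Ax=b$, which can have billions of equations. In work on the Splash platform, Haas and Sismanis [4] solve this system in MapReduce by adapting the distributed stochastic gradient descent (DSGD) method of Gemulla et al. [3]. The equations are divided into strata, within which updates can run in parallel. The method is justified by a convergence theorem [4, Th. 3.1] for the underlying sequential algorithm, SSGD.

The proof sketched in [4] views a step within one stratum as a biased estimate of a full gradient step. It confines the iterates to a box, uses a regenerative averaging theorem from [3] to remove the bias, and invokes stochastic approximation theory [7] to pass to a projected differential equation. A Liapunov recurrence theorem, also from [7], is then used to remove the box.

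A different literature suggests a shorter route. An SGD step for a linear system is a relaxed Kaczmarz projection [5, 8], and such projections can be analyzed without probability. The work closest to ours is that of Aharoni and Censor [1]. They show that iterated weighted averages of projections onto finitely many intersecting closed convex sets in Euclidean space converge to a common point, provided that each set receives infinite total weight. Kong et al. [6] extend this result to string-averaging methods and explicitly allow under-relaxation. Szwarc [9] obtains a related criterion by a compactness argument over blocks of steps. We know of no earlier application of these results to SSGD.

In this paper, we give a self-contained proof of the theorem of [4] under its original hypotheses. The deterministic half, Lemma 3.2, is a special case of the results in [1, 6], and we do not claim its statement as new. The idea of trapping the iterates near a limit point, by charging their motion to progress toward a solution, also goes back to [1]. Our contributions are the reduction of the SSGD theorem to this lemma and a proof of the lemma in a few lines. That proof uses a single comparison of losses, which treats satisfied and violated equations alike, and which both traps the iterates and identifies the limit point.

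## 2. BACKGROUND

We recall the minimization problem and then the algorithm. The notation follows [4], except that the row chosen at step $n$ is called $i_n$.

### 2.1 The Loss Functions

Let $A$ be a non-singular $(m-1)\times(m-1)$ matrix with rows $A_{i\cdot}$, and let $x^*=A^{-1}b$. The tridiagonal structure will play no role. The loss of row $i$ is
$$L_i(x)=(A_{i\cdot}x-b_i)^2 .$$
These functions are non-negative, and $x^*$ is their only common zero. Write $\|\cdot\|$ for the Euclidean norm and set $K=4\max_i\|A_{i\cdot}\|^2$. Each $L_i$ is convex, with gradient $2(A_{i\cdot}x-b_i)A_{i\cdot}^t$, so for all $x$ and $y$,
$$\nabla L_i(x)^t(y-x)\le L_i(y)-L_i(x)
\qquad\text{and}\qquad
\|\nabla L_i(x)\|^2\le K L_i(x). \tag{1}$$

### 2.2 The Stratified SGD Algorithm

The row indices are partitioned into non-empty strata $U_1,U_2,U_3$; in [4] these are the residue classes modulo 3. At step $n$ the algorithm selects a stratum $\gamma_n\in\{1,2,3\}$ and draws a row $i_n$ uniformly from it. That is, if $\mathcal F_n$ is the $\sigma$-field generated by $\gamma_0,\dots,\gamma_n$ and $i_0,\dots,i_{n-1}$, then
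$$P(i_n=i\mid\mathcal F_n)=1/|U_{\gamma_n}|\qquad\text{for } i\in U_{\gamma_n}. \tag{2}$$
Given any starting point $x^{(0)}$ and positive step sizes $\epsilon_n$, the iterates are
$$x^{(n+1)}=x^{(n)}-\eta_n\nabla L_{i_n}(x^{(n)}),
\qquad\text{where } \eta_n=(m-1)\epsilon_n. \tag{3}$$

The sequence $\{\gamma_n\}$ is *regenerative* if finite random times $0=\beta(0)<\beta(1)<\cdots$ cut it into independent and identically distributed (i.i.d.) cycles. The $k$th cycle has length $\tau_k=\beta(k)-\beta(k-1)$. We define $X_k(s)$ so that this cycle visits stratum $s$ exactly $\tau_k/3+X_k(s)$ times.

## 3. PROVING CONVERGENCE

We state the theorem, prove a criterion for the convergence of a single run, and check that almost every run meets it. Two extensions follow.

### 3.1 The Convergence Theorem

**THEOREM 3.1** ([4]). *Let $A$ be non-singular, and assume that*

*(i) $\epsilon_n=O(n^{-\alpha})$ for some $\alpha\in(0.5,1]$;*

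*(ii) $(\epsilon_n-\epsilon_{n+1})/\epsilon_n=O(\epsilon_n)$;*

*(iii) $\{\gamma_n\}$ is regenerative, $E[\tau_1^{1/\alpha}]<\infty$, and $E[X_1(s)]=0$ for $s=1,2,3$.*

*Then, with probability 1, the iterates given by (2) and (3) satisfy $x^{(n)}\to x^*$.*

In our proof, (i) makes the steps eventually small and (ii) keeps them from shrinking faster than $1/n$. Condition (iii) gives every row a positive fraction of the steps.

### 3.2 Convergence of a Single Run

In this subsection the rows $i_n$ and the steps $\eta_n\ge 0$ are arbitrary fixed sequences.

**LEMMA 3.2.** *Let $A$ be non-singular. If $\eta_n\le 1/K$ for all large $n$, and*
$$\sum_{n:\,i_n=i}\eta_n=\infty\qquad\text{for every row } i, \tag{4}$$
*then the iterates in (3) converge to $x^*$.*

PROOF. By discarding finitely many steps, we may assume that $\eta_n\le1/K$ for all $n$. Set $\ell_n=\eta_nL_{i_n}(x^{(n)})\ge 0$. For any point $y$, expanding the square and using (1) gives
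$$
\begin{aligned}
\|x^{(n+1)}-y\|^2-\|x^{(n)}-y\|^2
&=2\eta_n\nabla L_{i_n}(x^{(n)})^t(y-x^{(n)})+\eta_n^2\|\nabla L_{i_n}(x^{(n)})\|^2\\
&\le 2\eta_nL_{i_n}(y)-\ell_n .
\end{aligned} \tag{5}
$$
(This is the standard one-step estimate for incremental gradient methods; cf. [2].)

First take $y=x^*$. The right side of (5) is then $-\ell_n$, so the iterates are bounded and $\sum_n\ell_n<\infty$.

Next take $y=z$, where $z$ is any limit point of the iterates. There is a $\delta>0$ such that
$$L_i(z)\le 2L_i(x)\qquad\text{for all } i,\text{ whenever }\|x-z\|^2<\delta. \tag{6}$$
Indeed, for each of the finitely many rows, the inequality is trivial if $L_i(z)=0$ and otherwise holds near $z$ by continuity. Set
$$D_n=\|x^{(n)}-z\|^2+3\sum_{k\ge n}\ell_k .$$
Since $z$ is a limit point and the tail sums tend to 0, we have $D_N<\delta$ for some $N$. Whenever $D_n<\delta$, (6) gives
$$\eta_nL_{i_n}(z)\le2\ell_n, \tag{7}$$
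and then (5) gives $D_{n+1}-D_n\le(4\ell_n-\ell_n)-3\ell_n=0$. By induction, (7) holds for every $n\ge N$.

Hence $\sum_n\eta_nL_{i_n}(z)<\infty$. By (4), this forces $L_i(z)=0$ for every $i$, so $z=x^*$. The iterates are bounded and have $x^*$ as their only limit point, so they converge to $x^*$. ∎

### 3.3 Proof of Theorem 3.1

By (i), $\eta_n\to0$. It therefore suffices to show that (4) holds with probability 1.

*The steps are at least of order $1/n$.* Since $\epsilon_n\to 0$, condition (ii) gives $\epsilon_{n+1}/\epsilon_n\to1$, and so
$$\frac1{\epsilon_{n+1}}-\frac1{\epsilon_n}
=\frac{\epsilon_n-\epsilon_{n+1}}{\epsilon_n^2}\cdot\frac{\epsilon_n}{\epsilon_{n+1}}=O(1).$$
Summing, we find that $\eta_n\ge c/(n+1)$ for some $c>0$ and all $n$.

*Every row receives a positive fraction of the steps.* Fix a row $i\in U_s$. Since $\tau_1\ge1$ and $\alpha\le 1$, condition (iii) shows that $\mu=E[\tau_1]$ is finite and that a cycle visits stratum $s$ an average of $\mu/3$ times. By the strong law of large numbers, with probability 1 the first $k$ cycles contain $k\mu+o(k)$ steps, of which $k\mu/3+o(k)$ are visits to $s$.

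The rows drawn at successive visits to $s$ are i.i.d. and uniform on $U_s$. To see this, note that the event that the $j$th visit occurs at step $n$, with prescribed rows at the earlier visits, lies in $\mathcal F_n$; now apply (2) and sum over $n$. By the strong law again, with probability 1 the first $k$ cycles use row $i$ a total of $kp+o(k)$ times, where $p=\mu/(3|U_s|)>0$.

Let $n_j$ be the step at which row $i$ is used for the $j$th time. For large $j$ this step lies within the first $\lceil 2j/p\rceil$ cycles, so $n_j=O(j)$. Therefore, with probability 1,
$$\sum_{n:\,i_n=i}\eta_n\ \ge\ \sum_{j\ge1}\frac{c}{n_j+1}=\infty .$$
There are finitely many rows, so (4) holds with probability 1, and Lemma 3.2 completes the proof. ∎

### 3.4 Other Schedules

The proof did not use the full force of (i)–(iii), and it yields the following at no extra cost.

**COROLLARY 3.3.** *Let $A$ be non-singular, and suppose that $c/n\le\eta_n\le1/K$ for some $c>0$ and all large $n$.*

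*(a) Suppose that rows are drawn as in (2), that $\{\gamma_n\}$ is regenerative with $E[\tau_1]<\infty$, and that each stratum occurs in the first cycle with positive probability. Then $x^{(n)}\to x^*$ with probability 1.*

*(b) Suppose instead that the steps form consecutive epochs of bounded length, each of which uses every row. Then $x^{(n)}\to x^*$, whatever the order within the epochs.*

PROOF. As in Section 3.3, it suffices to show that $n_j=O(j)$ for each row. For (a), repeat the counting argument with $\mu/3$ replaced by the expected number of visits to $s$ per cycle, which lies in $(0,\mu]$. For (b), the $j$th use of a row occurs within the first $j$ epochs. ∎

Part (a) requires no square-summability of the steps, no balance among the strata, and no moment of $\tau_1$ beyond the first. Under the stated step-size bounds, part (b) covers the sequential forms of both without-replacement DSGD algorithms in [4, Secs. 3.3–3.4], including the one with overlapping strata. It applies to adaptive step sizes on any run where they obey those bounds. We make no claim about the unrestricted "bold driver" rule used in the experiments of [4].

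### 3.5 Other Loss Functions

The proof of Lemma 3.2 applies unchanged to any finite family of non-negative differentiable functions on a Euclidean space that satisfy (1) and have exactly one common zero. An example is the family $L_{i,j}(X)=(A_{i\cdot}X_{\cdot j}-B_{i,j})^2$ that arises for multivariate time series [4, Sec. 3.5]. For non-singular $A$, the iterates thus converge to $A^{-1}B$ whenever $\eta_n\le 1/K$ for large $n$ and the steps spent on each pair $(i,j)$ have infinite sum.

## 4. COMPARISON WITH THE ORIGINAL ARGUMENT

The simplification comes from the fact that all of the row losses vanish at the same point. By (5), no sufficiently small step moves away from $x^*$, whichever row is chosen, so the biases of different strata do not have to cancel. The table shows what replaces each component of the original argument.

| Task | Argument in [4] | Present proof |
|---|---|---|
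| Keeping the iterates bounded | Projection onto a box, a drift estimate, and a recurrence theorem | Inequality (5) at $x^*$ |
| Identifying the limit | Limit theorem for a projected ODE | Inequality (5) at a limit point |
| Handling the schedule | Regenerative averaging of the gradient bias at scale $\epsilon_n$ | Counting with the ordinary strong law |

The new proof also avoids a difficulty in the original sketch. That sketch seeks a uniformly negative drift of $\|x-x^*\|^2$, per unit step size, outside a bounded box and conditional on the current stratum $s$. But the equations indexed by $U_s$ have an unbounded solution set, and on that set a step in stratum $s$ does not move the iterate. Accordingly, the drift constant $\theta_*$ defined in [4] equals zero. Section 3 shows that the theorem itself is correct as stated.

## 5. CONCLUSIONS

For a non-singular linear system, SGD with eventually small steps converges on every run in which each row receives infinite total step size. The hypotheses of the SSGD theorem guarantee this with probability 1, by the strong law alone. The argument depends on the losses having a common zero, so it does not replace the stochastic approximation analysis for inconsistent systems or for matrix factorization [3]. It also gives no convergence rate. Bounds that exploit the diagonal dominance of the spline matrix are a natural subject for further work.
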